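# Tight Data Dependent Error Bounds for Histograms under Connected Blowfish Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Haney, Machanavajjhala and Ding asked for a data dependent histogram mechanism with optimal error under the line policy of Blowfish privacy. We answer this question for every connected policy graph, for pure privacy with $\epsilon\le 1$, public database size and total squared error. Let $N(i)$ be the largest number of vertices covered by $i$ closed neighborhoods, and let $x_{(i)}$ be the $i$-th largest count. We give one mechanism whose error on every database $x$ is at most a constant times
$$\sum_i \min\Big\{x_{(i)},\ \frac1\epsilon\ln\frac{2N(i)}{i}\Big\}^2 .$$
Every mechanism has error of at least this order on some database whose sorted counts are no larger than those of $x$. Both constants are absolute. On graphs of bounded degree, the bound is independent of the domain size $k$ and is optimal in a neighborhood of every database.

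The general mechanism takes exponential time. For line and grid policies with fixed dimension and distance threshold, we attain the bound in near-linear time. We also show a limit of transformational equivalence. On cubic expanders, deterministically transforming the database and then running a differentially private algorithm loses a factor $\Omega(\log^2k)$ on sparse databases.

## 1 Introduction

Blowfish privacy [12] uses a *policy graph* to specify which pairs of values must be hard to tell apart. Haney, Machanavajjhala and Ding [9] showed how to design mechanisms for such policies by transforming the database and applying a differentially private algorithm. For range queries, this saves polylogarithmic factors in the error.

Histograms have resisted this approach. Their sensitivity is 2 under every connected policy, so calibrating noise to the policy saves nothing [12, Section 5]. On very sparse data, the Blowfish mechanisms of [9] even lost in experiments to a mechanism satisfying ordinary differential privacy. The authors left open the design of an optimal data dependent mechanism for the line graph [9, Section 6.1].

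Differential privacy permits error $\Theta(s\ln^2(2k/s)/\epsilon^2)$ on databases that occupy $s$ of the $k$ cells. The logarithm is the cost of finding the occupied cells. We determine how much of that cost each policy removes.

**Overview of Our Results.** All results concern pure privacy with $\epsilon\le1$, connected policies and public database size.

Our main result (Theorem 3.1) gives the optimal error, up to absolute constants, for every graph and every upper bound on the sorted counts. A single mechanism attains all these bounds for a given graph. For $s$ occupied cells, the optimal error is $\Theta(s\ln^2(2N(s)/s)/\epsilon^2)$. Thus the domain size is replaced by the number of cells that can lie *within one edge* of the data.

For bounded degree, the error is $O(\sum_v\min\{x_v,1/\epsilon\}^2)$. This is what the Laplace mechanism would achieve if it were told for free which cells are worth measuring. No mechanism does better throughout the set of databases obtained from $x$ by moving each record at most two edges. For line and grid policies with fixed parameters, a near-linear time mechanism has this error (Theorem 4.2), which settles the question of [9].

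The general result cannot be obtained by the method of [9]. On cubic expanders, every deterministic transformation to differential privacy, linear or not, has error $\Omega(s\ln^2(2k/s)/\epsilon^2)$, although the optimum is $\Theta(s/\epsilon^2)$ (Theorem 5.1).

**Organization.** Section 2 gives definitions. Section 3 states the main theorem and proves its lower bounds. Section 4 presents the mechanisms, and Section 5 proves the limit on transformations. Two technical lemmas are proved in the Appendix.

**Related Work.** For the line policy, [9, 12] add noise to prefix sums and then enforce monotonicity. The analysis of Hay et al. [11] gives error $O(s\log^3k/\epsilon^2)$. Risk bounds for isotonic regression [4] improve this to $O(s\log(2k/s)/\epsilon^2)$, the best earlier guarantee we know of for the line.

For general graphs, we know of no earlier bound for sparse data better than that of differential privacy. There, thresholding noisy counts is standard [3, 5, 15], and we claim no novelty for the sparse rate on the complete graph. Nikolov et al. [18] approximate the worst-case differentially private error at a given database size within polylogarithmic factors. Imola et al. [14] study frequency estimation under an approximate, user-level form of metric privacy, with bounds polynomial in $k$.

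We use several known ideas. Benchmarks of the form $\sum_v\min\{x_v,\sigma\}^2$ are due to Donoho and Johnstone [6], and thresholds that depend on rank appear in [1]. The lower bounds of Section 3 are packing arguments in the style of [10]. The general mechanism uses the exponential mechanism [17] with a distance-to-target score, as inverse sensitivity mechanisms do [2]. Pruning noisy counts at several scales is used for private heatmaps [8]. Section 5 uses the expander inequality of Linial, London and Rabinovich [16].

## 2 Preliminaries

**Databases and Policies.** A policy graph $G=(V,E)$ is a connected graph on $k\ge2$ *cells*, with distance $d_G$ and maximum degree $\Delta$. We do not use the special vertex $\bot$ of [9]. Let $B(A,r)$ be the set of cells within distance $r$ of $A$.

A database is a vector $x\in\mathbb Z_{\ge0}^V$ of counts, with $n=\sum_vx_v$ records. We write $x(A)=\sum_{v\in A}x_v$, and $x_{(1)}\ge\dots\ge x_{(k)}$ for the sorted counts. The database is *$s$-sparse* if at most $s$ counts are nonzero.

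**Definition 2.1 (Blowfish privacy [9, 12]).** Two databases are *neighbors* if one arises from the other by moving one record along one edge. A mechanism $\mathcal M$ is $(\epsilon,G)$-Blowfish private if $\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]$ for all neighbors $x,x'$ and all events $S$.

Neighbors have equal size, so mechanisms may use $n$ freely. We assume $0<\epsilon\le1$ throughout.

We use three standard facts [7, 12, 17]:

- Adding $\mathrm{Lap}(1/\gamma)$ noise to a vector of $L_1$ sensitivity $b$ costs $b\gamma$ in privacy.
- Sampling from a fixed finite set with weights $e^{\gamma q}$, where the score $q$ has sensitivity $b$, costs $2b\gamma$.
- Costs add under adaptive composition.

**Measuring Errors.** The error of $\mathcal M$ on $x$ is $\mathrm{ERROR}_{\mathcal M}(x)=\mathbb E\|\mathcal M(x)-x\|_2^2$.

**Growth of the Policy Graph.** For $1\le s\le k$, put
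$$N(s)=\max_{|A|\le s}|B(A,1)|,\qquad g_s=\frac{2N(s)}s\ge2,\qquad\lambda_s=\ln g_s .$$
Splitting $A$ into $\lceil|A|/s\rceil$ parts gives $|B(A,1)|\le g_s\max\{|A|,s\}$. By induction,
$$|B(A,r)|\le g_s^{\,r}\max\{|A|,s\}.\tag{1}$$
In particular $g_s\le2g_i$ for $i\le s$. Also $g_1\le sg_s$, because $N(1)\le N(s)$. Hence
$$\lambda_s\le2\lambda_i\quad(i\le s),\qquad\lambda_1\le(1+\log_2s)\lambda_s.\tag{2}$$

**Example 2.1.** The distance-threshold graph $G^\theta_{L^d}$ of [9] has $k=L^d$ cells, the points of $[L]^d$. It joins cells at $L_1$ distance at most $\theta$, for an integer $1\le\theta\le L$. The line graph is the case $d=\theta=1$.

A closed neighborhood has $O_d(\theta^d)$ cells. The grid also contains $\Omega_d(k/\theta^d)$ disjoint cubes with $\lceil\theta/d\rceil$ cells per side, and each is a clique. So $N(s)=\Theta_d(\min\{s\theta^d,k\})$.

## 3 The Optimal Error

Define
$$\Phi(x)=\sum_{i=1}^k\min\{x_{(i)},\lambda_i/\epsilon\}^2,\qquad\Lambda(x)=\sum_{v\in V}\min\{x_v,1/\epsilon\}^2 .$$

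**Theorem 3.1.** There are absolute constants $c,C>0$ such that the following hold for every connected $G$ and every $0<\epsilon\le1$.

(a) Some $(\epsilon,G)$-Blowfish private mechanism has error at most $C\,\Phi(x)$ on every database $x$.

(b) For every $x$, every $(\epsilon,G)$-Blowfish private mechanism has error at least $c\,\Phi(x)$ on some database $y$ with $y_{(i)}\le x_{(i)}$ for all $i$.

(c) For every $x$, every such mechanism has error at least $c\,\Lambda(x)$ on some database obtained from $x$ by moving each record a distance at most 2.

The mechanisms in (b) and (c) may be tailored to $x$. In (b), $y$ may have fewer records than $x$. Part (a) is proved in Section 4.2.

**Corollary 3.2.** The optimal worst-case error on $s$-sparse databases is $\Theta(s\lambda_s^2/\epsilon^2)$. The best factor $K$ for which some private mechanism has error at most $K\Lambda(x)$ on every $x$ is $\Theta(\ln^2(2\Delta))$.

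*Proof.* For $i\le s$ we have $\lambda_s/2\le\lambda_i\le\lambda_s+\ln(s/i)$. So $\sum_{i\le s}\lambda_i^2=\Theta(s\lambda_s^2)$, and the first claim follows from (a) and (b).

Since $\lambda_i\le\ln(2\Delta+2)=\lambda_1$, we have $\Phi\le\lambda_1^2\Lambda$. Conversely, some 1-sparse database has error $\Omega(\lambda_1^2/\epsilon^2)$, while $\Lambda\le1/\epsilon^2$ on all such databases. ∎

| Policy graph | Optimal error on $s$-sparse databases |
|---|---|
| Line, or any connected graph of bounded degree | $\Theta(s/\epsilon^2)$ |
| $G^\theta_{L^d}$, for fixed $d$ | $\Theta(s\ln^2(2\min\{\theta^d,k/s\})/\epsilon^2)$ |
| Complete graph (differential privacy) | $\Theta(s\ln^2(2k/s)/\epsilon^2)$ |

**Figure 1: Instances of Corollary 3.2.**

### 3.1 Lower Bounds

A *block* is a set of at least two cells whose pairwise distances are at most 2. Let $e_v$ be the database with one record, at $v$.

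**Lemma 3.3.** Let $A_1,\dots,A_q$ be disjoint blocks, $z$ a database, and $t_i$ integers with $0\le t_i\le\lceil\ln|A_i|/(2\epsilon)\rceil$. Let $Y=z+\sum_it_ie_{U_i}$, where the $U_i$ are independent and $U_i$ is uniform on $A_i$. Every $(\epsilon,G)$-Blowfish private mechanism has average error at least $\frac1{16}\sum_it_i^2$ on $Y$.

*Proof.* Fix $i$ and condition on all $U_j$ with $j\ne i$. The remaining candidates for $Y$ are at most $2t_i$ moves apart. So, given the output, the posterior probabilities $p_u$ of $U_i=u$ differ by factors of at most $e^{2\epsilon t_i}\le e^2|A_i|$.

Their maximum $p$ therefore satisfies $1-p\ge(|A_i|-1)p/(e^2|A_i|)\ge p/(2e^2)$, so $1-p\ge1/16$. The expected squared error on $A_i$ is at least the posterior variance $t_i^2\sum_up_u(1-p_u)\ge t_i^2/16$. Sum over $i$. ∎

We also need that $G$ has $\lfloor k/2\rfloor$ disjoint blocks of size two. Take a deepest leaf of a rooted spanning tree. Remove it with a sibling if it has one, and with its parent otherwise. What remains is a tree or is empty, so this can be repeated.

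*Proof of Theorem 3.1(c).* From the fuller cell $v$ of each pair, remove
$$t_i=\min\{x_v,\lceil\ln2/(2\epsilon)\rceil\}\ge\tfrac13\min\{x_v,1/\epsilon\}$$
records, and let $z$ be what is left. Lemma 3.3 gives a constant fraction of the part of $\Lambda(x)$ contributed by paired cells. If one cell is unpaired, apply the same argument to the single block formed by that cell and a neighbor. The larger of the two bounds is $\Omega(\Lambda(x))$. ∎

*Proof of Theorem 3.1(b).* Put $h_i=\sqrt{N(i)/i}$ and $I=\{i:h_i\ge4\}$. For $i\in I$, in increasing order, we choose disjoint blocks $A_i$ of size $\lfloor h_i\rfloor$.

When we reach $i$, at most $\sum_{j<i}\sqrt{N(i)/j}\le2ih_i$ cells have been used. Some $i$ closed neighborhoods cover $ih_i^2$ cells. One of them thus contains at least $h_i^2-2h_i\ge h_i$ unused cells, and we take $A_i$ from these.

Since $|A_i|\ge4$, we have $|A_i|^3\ge2(|A_i|+1)^2\ge g_i$. Apply Lemma 3.3 with $z=0$ and
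$$t_i=\min\{x_{(i)},\lceil\ln|A_i|/(2\epsilon)\rceil\}\ge\tfrac16\min\{x_{(i)},\lambda_i/\epsilon\}.$$
This gives a constant fraction of the terms of $\Phi(x)$ with $i\in I$.

For $i\notin I$ we have $\lambda_i<4$. Since $k\le3\lfloor k/2\rfloor$, these terms sum to at most
$$16\Lambda(x)\le48\sum_{i\le k/2}\min\{x_{(i)},1/\epsilon\}^2 .$$
Lemma 3.3 gives a constant fraction of this, using the $\lfloor k/2\rfloor$ pairs, $z=0$ and $t_i=\min\{x_{(i)},\lceil\ln2/(2\epsilon)\rceil\}$.

In both constructions the sorted counts of $Y$ are at most those of $x$. The larger of the two bounds is $\Omega(\Phi(x))$. ∎

## 4 Blowfish Private Mechanisms

Both mechanisms add Laplace noise to the counts and set most of the results to zero. They use the policy to suppress cells far from the data. For a threshold $T>0$, define the effective number of occupied cells as
$$m=m(T)=\sum_v\min\{1,x_v/T\}^2 .$$
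At most $m$ cells have $x_v\ge T$.

**Lemma 4.1.** Suppose each $v\in F$ has a set $D_v$ of at most $b$ cells with $x(D_v)\ge T/2$. Suppose also that no cell lies in more than $b$ of these sets. Then $|F|\le4b^2m$.

*Proof.* Put $\xi_u=\min\{1,x_u/T\}$. Then $\sum_{u\in D_v}\xi_u\ge1/2$, so Cauchy–Schwarz gives $1/4\le b\sum_{u\in D_v}\xi_u^2$. Sum over $v\in F$. ∎

### 4.1 Histograms under $G^\theta_{L^d}$

Let $J\ge1$ be the least integer with $2^J\theta\ge L$. At level $j$, for $1\le j\le J$, partition the grid into aligned cubes of side $2^j\theta$, truncated at the boundary. To each cube $Q$ attach the linear query
$$f_Q(u)=\max\Big\{0,\ 1-\frac{\mathrm{dist}_\infty(u,Q)}{2^j\theta}\Big\}.$$
At level 0 the cubes are single cells, and $f_Q$ is the indicator of $Q$. Coarse queries vary slowly along edges, so they can be answered with less noise.

> **Algorithm 1.** Put $\gamma=\epsilon/(7\cdot3^d)$ and $T=8d\ln(2\theta)/\gamma$.
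> 1. If $n<T/2$, return the zero vector.
> 2. For each level $j$ and each cube $Q$ at that level, compute $z_Q=\langle f_Q,x\rangle+\mathrm{Lap}(2^{-j/2}/\gamma)$.
> 3. *Keep* $v$ if $z_Q\ge T$ for every cube $Q$ containing $v$. Return $z_{\{v\}}$ at kept cells and 0 elsewhere.

**Theorem 4.2.** Algorithm 1 is $(\epsilon,G^\theta_{L^d})$-Blowfish private and uses $O_d(k\log k)$ arithmetic operations and Laplace samples. Its error on every $x$ is
$$O_d\Big(\sum_v\min\{x_v,\ln(2\theta)/\epsilon\}^2\Big).$$
For fixed $d$ and $\theta$ this is $O(\Lambda(x))$, matching Theorem 3.1(c).

*Proof.* At each level, a cell lies in the support of at most $3^d$ queries. This gives the running time. A move along an edge changes at most $2\cdot3^d$ answers at level $j$, each by at most $2^{-j}$. The privacy cost is at most $2\cdot3^d\gamma\sum_{j\ge0}2^{-j/2}\le\epsilon$.

We show that the error is $O_d(T^2m)$. If $n<T/2$, it equals $T^2m$. Otherwise let $\eta_v=z_{\{v\}}-x_v$. The error at $v$ is
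$$x_v^2\Pr[v\text{ not kept}]+\mathbb E[\eta_v^2;\ v\text{ kept}].$$

Consider the first term. Cells with $x_v\le2T$ contribute at most $4T^2m$ in total. If $x_v>2T$, every cube containing $v$ has true answer at least $x_v$. So $v$ is dropped with probability at most $\sum_je^{-\gamma x_v2^{j/2}/2}=O(e^{-\gamma x_v/2})$. Each of these at most $m$ cells contributes $O(\gamma^{-2})$.

The second term is at most $5\gamma^{-2}\sqrt{\Pr[v\text{ kept}]}$, because $\mathbb E\eta_v^4=24\gamma^{-4}$. Let $j(v)$ be the first level at which the cube containing $v$ has true answer at least $T/2$. It exists because the answer at level $J$ is $n$. At most $4m$ cells have $j(v)=0$.

For $j\ge1$, apply Lemma 4.1 with $D_v=\{u:\|u-v\|_\infty<2^{j+1}\theta\}$. It shows that at most $4(2^{j+2}\theta)^{2d}m$ cells have $j(v)=j$. Such a cell is kept only if its noise at level $j-1$ exceeds $T/2$, so
$$\sqrt{\Pr[v\text{ kept}]}\le e^{-\gamma T2^{(j-1)/2}/4}=(2\theta)^{-2d\,2^{(j-1)/2}} .$$
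The second terms therefore sum to at most
$$20\gamma^{-2}m\Big(1+\sum_{j\ge1}2^{2d(j+2-2^{(j-1)/2})}\Big)=O_d(T^2m).\qquad∎$$

### 4.2 Histograms under General Graphs

An empty cell at distance $j$ from the data needs at least $Tj$ moves to acquire $T$ records. This suggests selecting it with probability about $e^{-\epsilon Tj}$, which decays fast enough to offset the growth in (1). Independent selections would not be private, since one record can affect the probabilities of many cells. We instead select a set of *anchors* jointly, and let each record serve only one anchor.

Fix an integer $T\ge1$. An *assignment* for $R\subseteq V$ gives exactly $T$ records to each cell of $R$, using no record twice. Its cost is the total distance from the assigned records to the cells receiving them. Let $c(R)$ be the minimum cost, with $c(R)=\infty$ if $T|R|>n$.

> **Algorithm 2.** Put $\gamma=\epsilon/8$. For $1\le s\le k$, put $T_s=\lceil16\lambda_s/\gamma\rceil$, $m_s=m(T_s)$ and $a_s=\gamma T_s\sqrt{s+m_s}$.
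> 1. Draw $s$ with probability proportional to $e^{-a_s}$. Set $T=T_s$.
> 2. Among the sets $R$ with $T|R|\le n$, draw one with probability
> $$P(R)\propto\exp\big(\gamma\,[\,x(R)-T|R|-c(R)\,]\big).$$
> 3. Compute $z_v=x_v+\mathrm{Lap}(1/\gamma)$ and $\tau_v=T(1+d_G(v,R))$, where $d_G(v,\emptyset)=\infty$. Return $z_v$ if $z_v\ge\tau_v$, and 0 otherwise.

**Lemma 4.3.** Algorithm 2 is $(\epsilon,G)$-Blowfish private.

*Proof.* The number $a_s/\gamma$ is the Euclidean norm of the vector with entries $T_s\sqrt s$ and $\min\{x_v,T_s\}$ for $v\in V$. Deleting a record lowers it by at most 1, and inserting one raises it by at most 1. So it has sensitivity 1, and Step 1 costs $2\gamma$.

A move along an edge changes $x(R)$, and the cost of each assignment, by at most 1. The range of Step 2 depends only on $T$ and $n$, so that step costs $4\gamma$. Step 3 costs $2\gamma$. ∎

We first analyze Steps 2 and 3 for a fixed $s$. Write $T=T_s$, $m=m_s$ and $g=g_s$, and note that $e^{-\gamma T/4}\le g^{-4}$. The next two lemmas are proved in the Appendix.

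**Lemma 4.4.** For $j\ge0$, the set $F_j=\{v:x(B(v,j))\ge T/2\}$ has at most $4g^{3j}\min\{s+m,s^2m\}$ cells.

**Lemma 4.5.** Given $R$, the expected squared error at $v$ is at most
$$24\min\{x_v,\tau_v\}^2+8\gamma^{-2}e^{-\gamma\tau_v/4}.$$

For each feasible $R$, fix an optimal assignment that gives as many records as possible to their own cells. Let $\ell_v(R)$ be the cost of the records given to $v$, so that $c(R)=\sum_{v\in R}\ell_v(R)$.

If $v\in R$ and $x_v\ge T$, then $\ell_v(R)=0$. Otherwise $v$ receives a record from elsewhere, while some record at $v$ is unused or given to another cell. Exchanging the roles of these two records does not raise the cost, by the triangle inequality. It also gives more records to their own cells, a contradiction.

**Lemma 4.6.** $\mathbb E\big[\,|R|+\gamma c(R)\,\big]\le16\min\{s+m,s^2m\}$.

*Proof.* The left side equals $\sum_v\sum_{R\ni v}P(R)(1+\gamma\ell_v(R))$. We claim that the inner sum is at most $2e^{-\gamma c(\{v\})/2}$. If $x_v\ge T$, this holds because $\ell_v(R)=c(\{v\})=0$.

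Suppose $x_v<T$. Dropping $v$ from the assignment shows that $c(R\setminus v)\le c(R)-\ell_v(R)$. Hence
$$P(R)\le e^{-\gamma\ell_v(R)}P(R\setminus v).$$
The claim follows from $(1+t)e^{-t}\le2e^{-t/2}$, from $\ell_v(R)\ge c(\{v\})$, and from $\sum_{R\ni v}P(R\setminus v)\le1$.

If $j$ is least with $v\in F_j$, then at least $T/2$ of any $T$ records given to $v$ travel a distance at least $j$. So $c(\{v\})\ge jT/2$. If there is no such $j$, then $c(\{v\})=\infty$. The expectation is therefore at most $2\sum_{j\ge0}|F_j|g^{-4j}$. Apply Lemma 4.4 and $g\ge2$. ∎

A cell with a large count can fail to be an anchor because other anchors have taken its records. The next proof charges this loss to the assignment cost.

**Lemma 4.7.** Given $s$, the error of Algorithm 2 is $O(T^2\mu)$, where $\mu=\min\{s+m,s^3m\}$.

*Proof.* We sum the two terms of Lemma 4.5 over $v$. If $R\neq\emptyset$, then (1) gives
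$$\sum_ve^{-\gamma\tau_v/4}\le\sum_{j\ge0}|B(R,j)|\,g^{-4(j+1)}\le\max\{|R|,s\}.$$
If $R=\emptyset$, the sum is zero. In both cases it is at most $\min\{s+|R|,\,s|R|\}$, which has expectation $O(\mu)$ by Lemma 4.6. Since $\gamma^{-1}\le T$, the second terms contribute $O(T^2\mu)$.

To bound $\sum_v\min\{x_v,\tau_v\}^2$, divide the cells into three classes.

*Cells with $x_v\le2T$ or $v\in R$.* Here $\min\{x_v,\tau_v\}\le2\min\{x_v,T\}$. These cells contribute at most $4T^2m$.

*Cells $v\notin R$ with $x_v>2T$, at least half of whose records are assigned.* Each assigned record of $v$ travels at least $d_G(v,R)\ge1$. Also,
$$\min\{x_v,\tau_v\}^2\le x_v\tau_v\le2T\,x_v\,d_G(v,R).$$
So these cells contribute at most $4T\,c(R)$. By Lemma 4.6, this has expectation $O(T\mu/\gamma)=O(T^2\mu)$.

*The remaining cells.* Such a cell $v$ lies outside $R$ and holds more than $x_v/2>T$ unassigned records. So $R\cup\{v\}$ is feasible and $c(R\cup\{v\})\le c(R)$. It follows that
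$$P(R\cup\{v\})\ge e^{\gamma(x_v-T)}P(R)\ge e^{\gamma x_v/2}P(R).$$
Summing over the relevant sets $R$, a fixed $v$ belongs to this class with probability at most $e^{-\gamma x_v/2}$. Its expected contribution is at most $x_v^2e^{-\gamma x_v/2}\le3\gamma^{-2}$. At most $m$ cells have $x_v>2T$.

Since $m\le\mu$, the lemma follows. ∎

*Proof of Theorem 3.1(a).* It remains to average over Step 1. Let $a_*=\min_sa_s$. We have $a_s\ge16\lambda_s\sqrt s\ge\sqrt s$. An index with $a_s\ge2a_*$ is drawn with probability at most $e^{a_*-a_s}\le e^{-a_s/2}$. Therefore
$$\mathbb E\,a_s^2\le4a_*^2+\sum_sa_s^2e^{-a_s/2}\le4a_*^2+O\Big(\sum_se^{-\sqrt s/4}\Big)=O(a_*^2).$$
By Lemma 4.7,
$$\mathrm{ERROR}(x)=O\big(\min_sT_s^2(s+m_s)\big).\tag{3}$$

We next show that also
$$\mathrm{ERROR}(x)=O(\|x\|_2^2).\tag{4}$$
Note that $T_s^2m_s\le\|x\|_2^2$ for every $s$. If $\|x\|_2>T_1$, then (4) follows from (3) with $s=1$.

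Otherwise $m_1\le1$, so $a_*\le a_1=O(\lambda_1)$. By (2), $a_s\ge16\lambda_1\sqrt s/(1+\log_2s)$. So $a_s\ge2a_*$ for all $s$ beyond an absolute constant, and each such $s$ is drawn with probability at most $e^{-\sqrt s/2}$. Hence $\mathbb E\,s^3=O(1)$. The bound $\mu\le s^3m$ in Lemma 4.7 now gives (4).

Finally, let $s$ be the last index with $x_{(s)}\ge\lambda_s/\epsilon$. If there is none, then $\Phi(x)=\|x\|_2^2$ and (4) suffices. Otherwise, by (2), each of the first $s$ terms of $\Phi(x)$ is at least $\lambda_s^2/(4\epsilon^2)=\Omega(T_s^2)$. The later terms equal $x_{(i)}^2$. Thus
$$T_s^2(s+m_s)\le2sT_s^2+\sum_{i>s}x_{(i)}^2=O(\Phi(x)),$$
and (3) completes the proof. ∎

## 5 Limits of Transformational Equivalence

The negative result of [9, Section 4.3] concerns the transformation of one particular mechanism. It leaves open whether another transformed mechanism is equally accurate. We show that sometimes none is.

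**Definition 5.1.** A mechanism *factors through differential privacy* if, for each database size, it has the form $\mathcal A(\phi(x))$, where for some integer $\ell\ge1$:

- $\phi$ is a deterministic map into $\mathbb R^p$ that sends neighbors to points at $L_1$ distance at most $\ell$;
- $\mathcal A$ is $(\epsilon/\ell)$-differentially private on all of $\mathbb R^p$, with points at $L_1$ distance at most 1 as neighbors.

One may replace $\mathbb R^p$ by $\mathbb Z^p$, or by the nonnegative orthant of either.

The definition covers matrix mechanisms, the tree transformation and the subgraph approximation of [9]. It allows any data dependent $\mathcal A$ and any postprocessing. It also covers Algorithm 1. Such mechanisms are $(\epsilon,G)$-Blowfish private, and group privacy gives
$$\Pr[\mathcal A(z)\in S]\le e^{\epsilon(1+\|z-z'\|_1/\ell)}\Pr[\mathcal A(z')\in S].\tag{5}$$

A *cubic $h$-expander* is a 3-regular graph in which at least $h|S|$ edges leave every set $S$ of at most $k/2$ vertices. Arbitrarily large ones exist for some constant $h>0$ [13].

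**Theorem 5.1.** Let $G$ be a cubic $h$-expander, $0<\epsilon\le1$ and $1\le s\le k$. Every mechanism that factors through differential privacy has error $\Omega_h(s\ln^2(2k/s)/\epsilon^2)$ on some $s$-sparse database. Algorithm 2 has error $O(s/\epsilon^2)$ on all of them.

*Proof.* The second claim follows from Section 4.2, since $\lambda_i\le\ln8$. For the first, put $r=k/s$ and $\kappa=3/h$. By Corollary 3.2, we may assume that $r\ge\max\{1000,e^{8\kappa}\}$.

We recall the inequality of [16]. For $f:V\to\mathbb R^p$ and independent uniform cells $U,U'$,
$$\mathbb E\|f(U)-f(U')\|_1\le\kappa\max_{uv\in E}\|f(u)-f(v)\|_1.\tag{6}$$
Indeed, a cut with smaller side $S$ separates $U$ from $U'$ with probability at most $2|S|/k$. It separates the ends of a uniform edge with probability at least $2h|S|/(3k)$. Integrating over the threshold cuts of each coordinate of $f$ gives (6).

Let $t=\lfloor\ln r/(8\kappa\epsilon)\rfloor\ge1$. Suppose that the error is below $st^2/8$ on every $s$-sparse database $y$. Let $H(y)$ be the random set of cells whose estimate is at least $t/2$. Each empty cell in $H(y)$ costs at least $t^2/4$, so $\mathbb E|H(y)|\le2s$.

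Let $Y=t\sum_{i\le s}e_{U_i}$, with $U_1,\dots,U_s$ independent and uniform. Fix $i$, and obtain $Y'$ by redrawing $U_i$. Moving $U_i$ along an edge changes $\phi(Y)$ by at most $t\ell$. By (6) and Markov's inequality, $\|\phi(Y)-\phi(Y')\|_1\le4\kappa t\ell$ with probability at least $3/4$.

Since $U_i$ is independent of $Y'$, inequality (5) gives
$$\Pr[U_i\in H(Y)]\le\frac14+e\sqrt r\,\Pr[U_i\in H(Y')]\le\frac14+\frac{2e}{\sqrt r}.$$
Also, $U_i$ coincides with another $U_j$ with probability at most $1/r$. So with probability at least $1/2$, the cell $U_i$ differs from all other $U_j$ and has estimate below $t/2$.

The average error on $Y$ is therefore at least $(s/2)(t^2/4)=st^2/8$, a contradiction. As $t\ge\ln r/(16\kappa\epsilon)$, the theorem follows. ∎

At $s=1$ the gap is $\Omega(\log^2k)$. This is the largest possible order. Algorithm 2 for the complete graph, a differentially private mechanism, has error $O(\Lambda(x)\log^2k)$ on every database.

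## 6 Conclusions

For connected policies and pure privacy with $\epsilon\le1$, the optimal histogram error for given bounds on the sorted counts depends on the graph, up to constants, only through $N$. With bounded degree, finding the occupied cells costs only a constant factor. On lines and grids, noisy linear queries achieve this. On expanders, no deterministic transformation to differential privacy does.

We have not optimized constants or evaluated the mechanisms empirically. Step 2 of Algorithm 2 ranges over exponentially many sets, and we leave open whether Theorem 3.1(a) can be achieved in polynomial time on every graph.

## Appendix: Proofs from Section 4.2

*Proof of Lemma 4.4.* By (1), every ball of radius $j$ has at most $sg^j$ cells. Lemma 4.1 with $D_v=B(v,j)$ gives $|F_j|\le4s^2g^{2j}m$.

For the other bound, call a cell $u$ *crowded* if $|B(u,j)|>g^j$. Let $A$ be a maximal set of crowded cells whose balls of radius $j$ are pairwise disjoint. If $|A|\ge s$, then $|B(A,j)|>g^j|A|$ contradicts (1). So $|A|<s$, and (1) gives $|B(A,3j)|\le sg^{3j}$.

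By maximality, every crowded cell lies in $B(A,2j)$. Hence, for $v\notin B(A,3j)$, no cell of $B(v,j)$ is crowded. Lemma 4.1 thus applies to $F_j\setminus B(A,3j)$ with $b=g^j$. This gives $|F_j|\le sg^{3j}+4g^{2j}m$. ∎

*Proof of Lemma 4.5.* Write $\tau=\tau_v$ and $\eta=z_v-x_v$. If $\tau=\infty$, the error is $x_v^2$. So assume that $\tau$ is finite, and recall that $\tau\ge1/\gamma$.

Suppose $x_v\ge\tau/2$. Whether or not $z_v$ is returned, the absolute error is at most $\tau+|\eta|$. Its mean square is at most
$$2\tau^2+4\gamma^{-2}\le6\tau^2\le24\min\{x_v,\tau\}^2 .$$

Suppose $x_v<\tau/2$. Then $z_v$ is returned only if $\eta>\tau/2$. The error is at most
$$x_v^2+\mathbb E[\eta^2;\eta>\tau/2]\le x_v^2+e^{-\gamma\tau/4}\int_0^\infty\frac\gamma2u^2e^{-\gamma u/2}\,du=x_v^2+8\gamma^{-2}e^{-\gamma\tau/4}.\qquad∎$$
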